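# How Much Can Partial Information Save? Tight Bounds for the Maximum over Independent Weighted Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When instances of a data set are sampled independently, the samples seldom reveal the largest value of a key, but they often reveal something about it. Cohen and Kaplan used this partial information to improve on the Horvitz-Thompson (HT) estimator for two weighted samples. We determine how far the improvement can go for any number $r$ of instances.

We consider Poisson PPS sampling with known seeds and a common threshold, scaled to 1. We ask for the largest factor by which an unbiased estimator can reduce the HT variance on all data whose maximum lies in $[a,b]$. For $0<2a\le b\le 1/2$, the answer is
$$\Theta(r^3)\cdot\exp\big(\Theta(ra^2/b^2)\big).$$
A simple nonnegative estimator gains $\Omega(r^3)$ on all these intervals at once, which is optimal up to a constant when $b/a\ge\sqrt r$. On any fixed interval with $4a(1-a)<b^2$, nonnegative estimators gain only $O(r^3)$, so nonnegativity costs an exponential factor. We also show that the weighted L estimator of Cohen and Kaplan has infinite variance on some data for every $r\ge3$, disproving their bounded-variance conjecture.

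## 1. INTRODUCTION

Logs and measurements are often collected in several *instances*, such as hours or servers, and only a weighted sample of each instance is kept. A basic query across instances is the max-dominance norm: the sum, over selected keys, of the largest value of each key. It is estimated by adding unbiased estimates of the individual maxima.

With independent samples, this is expensive. To be sure of a maximum we must see it in one instance and rule out larger values in all the others. If the largest value is sampled with probability $M$, this happens with probability $M^r$. The HT estimator [6, 10] discards every other outcome.

Cohen and Kaplan [4] developed Pareto optimal estimators that use the discarded outcomes. They derived their estimator $\widehat{\max}^{(L)}$ explicitly for two weighted samples, and on traffic data it reduced the variance by factors between 2.45 and 2.7. They conjectured that it is monotone, nonnegative, and of bounded variance for $r>2$.

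Pareto optimality does not say how large an improvement can be guaranteed. We therefore study the *gain* of an estimator on $[a,b]$, which is the smallest ratio of the HT variance to its own over data with maximum in $[a,b]$. We write $\Gamma_r(a,b)$ for the best gain of an unbiased estimator and $\Gamma_r^+(a,b)$ for the best gain of one that is also nonnegative. Throughout, seeds are known and all instances have PPS threshold 1.

**Contribution:** Our main result (Theorems 4.1 and 5.1) is that there are absolute constants $c,C>0$ such that for all $r\ge2$ and $0<2a\le b\le1/2$,
$$c\,r^3e^{c\,ra^2/b^2}\ \le\ \Gamma_r(a,b)\ \le\ C\,r^3e^{C\,ra^2/b^2}.\tag{1}$$
Partial information is thus worth an exponential factor when the maxima have bounded dynamic range $b/a$. Its worth falls to $\Theta(r^3)$ once the range reaches $\sqrt r$. The limit applies to every unbiased estimator, including those that take negative values or are tailored to the interval.

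For $r\ge5$ we give one explicit nonnegative estimator with gain at least $(r-1)^2(r-2)/22$ on all of $(0,1/2]$. Among nonnegative estimators it has optimal order even on fixed intervals, provided $4a(1-a)<b^2$. Our constant $C$ in (1) is extremely large, but here the constants can be moderate: for fixed $b\le1/2$ and $a\le b^4/10$, and all sufficiently large $r$,
$$r^3/23\ \le\ \Gamma^+_r(a,b)\ \le\ 7r^3 .$$

Finally, $\widehat{\max}^{(L)}$ has no positive gain when $r\ge3$. Its variance is infinite on $(M,0,\dots,0)$ for every $0<M<1$.

**Overview:** Section 2 gives the model. Sections 3 and 4 construct the estimators. Sections 5 and 6 bound the gain of unbiased and of nonnegative unbiased estimators. Section 7 treats $\widehat{\max}^{(L)}$, and Section 8 draws the consequences for sum aggregates. One calculation is deferred to Appendix A.

## 2. SAMPLING MODEL

The data is a vector $\mathbf v\in[0,\infty)^r$ with $r\ge2$. The seeds $u_1,\dots,u_r$ are independent and uniform on $(0,1]$, and entry $i$ is sampled when $u_i\le v_i$. The *outcome* consists of all the seeds and the sampled entries with their values. It is *empty* if no entry is sampled. We write
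$$M=\max_i v_i,\qquad U=\max_i u_i .$$
An estimator $g$ is a measurable real function of the outcome. It is *unbiased* if $\mathsf E[g\mid\mathbf v]=M$ for all $\mathbf v$. Additional randomness does not help, since averaging over it cannot increase variance.

The event $U\le M$ can be recognized from the outcome, and it reveals $M$. The HT estimate [4, Section 5.2] is $M/\min\{M,1\}^r$ on this event and 0 otherwise. For $0<M\le1$ its variance is $M^{2-r}-M^2$.

For $0<a<b\le1/2$, an unbiased $g$ *has gain $G$ on $[a,b]$* if
$$\mathrm{VAR}[g\mid\mathbf v]\le (M^{2-r}-M^2)/G\qquad\text{whenever } a\le M\le b .$$
Only the maximum is restricted, so other entries may be smaller than $a$. The quantities $\Gamma_r(a,b)$ and $\Gamma_r^+(a,b)$ are the suprema of attainable $G$. We write $K=b/a$. Implied constants are absolute, except in Sections 6 and 7.

Both limits on the gain start from the following observation.

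**LEMMA 2.1.** *Let $g$ have gain $G$ on $[a,b]$, and put $\varepsilon=1/G+b^r$. Then*
$$\mathsf E[g^2\mid\mathbf v]\le\varepsilon M^{2-r}\qquad\text{if } M\in[a,b],\tag{2}$$
*and for every entry $i$,*
$$\mathsf E[g^2\,1\{u_i>y\}\mid\mathbf v]\le\varepsilon y^{2-r}\qquad\text{if } y\in[a,b]\text{ and } M\le y.\tag{3}$$

PROOF. Inequality (2) follows from $M^2\le b^rM^{2-r}$. Raising $v_i$ to $y$ does not change the outcome when $u_i>y$. Applying (2) to the raised vector gives (3). □

## 3. A NONNEGATIVE ESTIMATOR

For a *scale* $X\in(0,1]$, let $\mathcal E_X$ be the event that all seeds and all sampled values are at most $X$. It is impossible when $M>X$. When $M\le X$ it has probability $X^r$, and conditioned on it the entries are sampled independently with probabilities $v_i/X$.

On $\mathcal E_X$, list the sampled values that are at least $X/2$ as $z_1\ge z_2\ge\cdots$. Put $o_k=X/z_k-1$ and
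$$A_X=o_1-o_1o_2+o_1o_2o_3-\cdots .$$
Set $A_X=0$ if the list is empty or $\mathcal E_X$ fails.

**LEMMA 3.1.** *We have $0\le A_X\le1$ and*
$$\mathsf E[A_X\mid\mathbf v]=X^r(1-M/X)\,1\{M\le X\le2M\}.$$

PROOF. Each $o_k$ lies in $[0,1]$, so the terms of the alternating sum are nonincreasing in size. This gives the first claim.

Clearly $A_X=0$ unless $M\le X\le2M$. In that case condition on $\mathcal E_X$, and relabel the entries that are at least $X/2$ as $v_1\ge v_2\ge\cdots$. Let $s_k$ indicate that entry $k$ is sampled, and let $p_k=v_k/X$. Then
$$A_X=\sum_k(1-p_k)\frac{s_k}{p_k}\prod_{l<k}\Big(1-\frac{s_l}{p_l}\Big).$$
The first term has mean $1-M/X$. By independence, the others have mean 0. □

Let $\lambda=1/(1-\ln2)$, so that $\lambda\int_M^{2M}(1-M/X)\,dX=M$. By Lemma 3.1, the mean of $\lambda\int_0^1X^{-r}A_X\,dX$ is $M-\Delta(M)$, where $\Delta\ge0$ and $\Delta(M)=0$ for $M\le1/2$. Define
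$$\widehat{\max}^{(A)}=\lambda\int_0^1X^{-r}A_X\,dX+\frac{\Delta(M)}{\min\{M,1\}^r}\,1\{U\le M\},$$
with value 0 on empty outcomes.

**THEOREM 3.1.** *The estimator $\widehat{\max}^{(A)}$ is unbiased and nonnegative. For $r\ge5$ it has gain $(r-1)^2(r-2)/22$ on every interval in $(0,1/2]$.*

PROOF. The first two properties hold by construction. For $0<M\le1/2$, expand the square and use $A_XA_{X'}\le A_X$ for $X<X'$. The second moment is at most
$$2\lambda^2\int_M^\infty\Big(1-\frac MX\Big)\frac{X^{1-r}}{r-1}\,dX=\frac{2\lambda^2}{(r-1)^2(r-2)}\,M^{2-r}.$$
Since $2\lambda^2<22$, this is at most $M^{2-r}/G$ for the stated $G$. As $G\ge1$, subtracting $M^2$ leaves at most $(M^{2-r}-M^2)/G$. □

## 4. AN ESTIMATOR FOR A BOUNDED RANGE

We now allow negative estimates. We first describe a family of products that can be estimated at a given scale. We then express the maximum as a mixture of these products that puts very little weight on scales below $2b$.

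### 4.1 Product estimators

For $h:[0,\infty)\to\mathbb C$ and a scale $X$, put $\chi(y)=1-(1-h(y))X/y$. We say that $h$ *fits* $X$ if $h(0)=1$, $h(y)=0$ for $y>X$, and $|\chi(y)|\le1$ for $0<y\le X$. For such $h$, define
$$P_{X,h}=X^{-r}\,1\{\mathcal E_X\}\prod_{i\text{ sampled}}\chi(v_i).$$
Let $\|\cdot\|$ be the $L^2$ norm over the seeds, with the data fixed.

**LEMMA 4.1.** *The mean of $P_{X,h}$ is $\prod_ih(v_i)$. If $M>X$ then $P_{X,h}=0$. Otherwise $\|P_{X,h}\|\le X^{-r/2}$, and if also $h(M)=0$ then $\|P_{X,h}\|\le X^{-r/2}\sqrt{X/M-1}$.*

PROOF. The case $M>X$ is immediate. Otherwise, conditioned on $\mathcal E_X$, the entries contribute independent factors of modulus at most 1 with means $h(v_i)$. If $h(M)=0$, the factor of a largest entry has second moment $(1-p)+p(1-1/p)^2=1/p-1$, where $p=M/X$. □

### 4.2 Mixing the scales

**THEOREM 4.1.** *For $r\ge2$ and $0<2a\le b\le1/2$, there is an unbiased estimator that is 0 on empty outcomes and has gain $c\,r^3\exp(r/(24K^2))$ on $[a,b]$, where $c>0$ is absolute.*

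PROOF. The HT estimator suffices for $r<16$, and Theorem 3.1 suffices for $r\ge16$ and $K>\sqrt r$. So assume $r\ge16$ and $K\le\sqrt r$. Put
$$\eta=r^{-1/2},\qquad \gamma=\frac2{1-\eta}<3,\qquad\delta=\exp\Big(-\frac r{24K^2}\Big).$$
Note that $K^{\gamma-2}\le r^{\eta/(1-\eta)}\le3$.

**A random scale.** Fix $t\in[a,b]$. Let $Z_s$ be a complex Brownian motion started at $2t$, and write $\mathsf E_t$ for expectation over it. Put
$$R_s=\operatorname{Re}Z_s,\qquad Y_s=\tfrac12\max_{s'\le s}R_{s'} .$$
Let $\sigma_y$ be the time at which $Y$ reaches $y\ge t$. Stop at the first time $T$ at which either $R=(1+\eta)Y$ (an *early* stop) or $Y=b$. Our scale is $X=R_T$. It satisfies $Y_T\le X\le2Y_T\le1$.

Let $I_s=\int_0^sY^{\gamma-1}\,dZ$. Since $R=2Y$ whenever $Y$ increases, integration by parts gives the Azéma-Yor identity [2]
$$\operatorname{Re}I_s=Y_s^{\gamma-1}\big(R_s-(1+\eta)Y_s\big)-(1-\eta)t^\gamma.\tag{4}$$
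This martingale is bounded up to time $T$. Stopping it at $T\wedge\sigma_y$ yields
$$\mathrm{PR}[Y_T\ge y]=(t/y)^\gamma\qquad(t\le y\le b).\tag{5}$$
Define the weight
$$W_s=\exp\Big(\frac{rI_s}{8(1-\eta)b^\gamma}\Big).$$
By (4), $|W_s|\le e^{r/8}$ for $s\le T$. At an early stop, $|W_T|=\exp(-\tfrac r8(t/b)^\gamma)\le\delta$.

**A random product.** For $y\in[t,b]$ put
$$w_s(y)=2y+Z_s-Z_{s\wedge\sigma_y},\qquad h_s(y)=1-\frac{2y}{w_s(y)} .$$
Set $h_s(y)=1$ for $y<t$ and $h_s(y)=0$ for $y>b$. For $y\in[t,b]$, we have $h_s(y)=0$ until time $\sigma_y$, and $\operatorname{Re}w_s(y)=R_s\ge y$ for $\sigma_y\le s\le T$.

The function $h_T$ fits $X$. Indeed, $\chi(y)=1$ for $y<t$. For $t\le y\le Y_T$ we have $\chi(y)=1-2X/w_T(y)$, which has modulus 1 because $\operatorname{Re}w_T(y)=X$. Above $Y_T$ the function vanishes, and $|1-X/y|\le1$ for $Y_T<y\le X$. The function $h^*(y)=1\{y\le Y_T\}$ fits $X$ as well.

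The process $W_s\prod_ih_s(v_i)$ is a holomorphic function of finitely many stochastic integrals with respect to $Z$. Since $[Z,Z]=0$, Itô's formula shows that it is a local martingale. It is bounded up to time $T$, and the same holds for $W_s$ alone. Hence
$$\mathsf E_t\Big[W_T\prod_ih_T(v_i)\Big]=1\{M<t\},\qquad\mathsf E_t[W_T]=1.\tag{6}$$

**Unbiasedness.** Define the bounded estimator
$$D_t=\operatorname{Re}\,\mathsf E_t\big[W_T\,(P_{X,h^*}-P_{X,h_T})\big].$$
It is 0 on empty outcomes. For $t\le y\le b$, let $q(t,y)=\mathsf E_t[W_T1\{Y_T\ge y\}]$, which is real by symmetry under conjugation. By Lemma 4.1 and (6), the mean of $D_t$ is $q(t,M)$ if $t\le M\le b$, and 0 otherwise.

Optional stopping gives $q(t,y)=\mathsf E_t[W_{\sigma_y}1\{\sigma_y\le T\}]$. At time $\sigma_y$ the motion restarts, up to a vertical translation, as the motion with parameter $y$. Thus $q(t,y')=q(t,y)\,q(y,y')$ for $t\le y\le y'\le b$. Moreover, (5), (6) and the bound at early stops give
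$$|1-q(t,y)|\le1-(t/y)^\gamma .$$
It follows that $q(y):=q(a,y)$ is positive and Lipschitz, that $q(t,y)=q(y)/q(t)$, and that $|tq'(t)/q(t)|\le\gamma$ almost everywhere.

Our estimator is
$$g=aD_a+\int_a^b\Big(1-\frac{tq'(t)}{q(t)}\Big)D_t\,dt+\widehat{\max}^{(HT)}\,1\{M\notin[a,b]\}.$$
The last term is a function of the outcome, since $M$ is known whenever the HT estimate is nonzero. It makes $g$ unbiased for $M\notin[a,b]$. For $M\in[a,b]$ the mean of $g$ is
$$q(M)\Big(a+\int_a^M\big(t/q(t)\big)'\,dt\Big)=M .$$

**Variance.** Let $M\in[a,b]$. We apply Minkowski's inequality over $t$ and the Brownian path. By (5), the early stops, weighted by the absolute coefficients in $g$, give $Y_T$ a density at most
$$\gamma(a/y)^{\gamma+1}+(1+\gamma)\int_a^y\gamma t^\gamma y^{-\gamma-1}dt\le2\gamma<6 .$$
The same bound holds for the density of $X=(1+\eta)Y_T$. If $X<(1+\eta)M$ then $h_T(M)=h^*(M)=0$. By Lemma 4.1, early stops therefore contribute to $\|g\|$ at most
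$$12\,\delta M^{1-r/2}\Big(\int_1^\infty x^{-r/2}\sqrt{x-1}\,dx+\int_{1+\eta}^\infty x^{-r/2}dx\Big).$$
The first integral is the beta integral $B(\frac32,\frac{r-3}2)=O(r^{-3/2})$, and the second is $e^{-\Omega(\sqrt r)}$.

All other stops have $X=2b$. The absolute coefficients total at most $4b$, so these stops contribute at most
$$8b\,e^{r/8}(2b)^{-r/2}\le8e^{-r/5}M^{1-r/2}.$$
Since $\delta\ge e^{-r/96}$, we obtain $\|g\|^2\le M^{2-r}/G$ with $G=cr^3\delta^{-2}$. If $G\ge1$ then $g$ has gain $G$, and otherwise the HT estimator does. □

## 5. LOWER BOUND: UNBIASED ESTIMATORS

**THEOREM 5.1.** *There is an absolute constant $C$ such that $\Gamma_r(a,b)\le Cr^3\exp(Cr/K^2)$ for all $r\ge2$ and $0<2a\le b\le1/2$.*

We split the mean of an estimator into pieces according to the largest seed. By Lemma 2.1, a large gain forces each piece to have a small estimator at its own scale. We construct a linear functional that is small on all such pieces but takes the value $-a$ on the maximum.

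### 5.1 A test functional

Fix $J\ge2$ and integers $1\le k_j\le m_j$ for $j=2,\dots,J+1$, with $1+\sum_j m_j\le r$. Choose disjoint blocks of entries of sizes $m_j$, none containing entry 1. Let $\mathcal V$ be the set of vectors with $v_1=a$, with entries of block $j$ in $\{0,ja\}$, and with all remaining entries 0.

For $F:\mathcal V\to\mathbb R$, let $\tilde F(\boldsymbol\omega)$ be the mean of $F$ when each entry of block $j$ is independently nonzero with probability $\sin^2(\omega_j/2)$. This is a trigonometric polynomial. Define
$$\Lambda F=\frac{\text{coefficient of }\exp(\mathrm i\sum_jk_j\omega_j)\text{ in }\tilde F}{\prod_j\pi_j},\qquad\pi_j=4^{-m_j}\binom{2m_j}{m_j+k_j}.$$

Block $j$ is entirely zero with probability $\cos^{2m_j}(\omega_j/2)$, and $\pi_j$ is the coefficient of $e^{\mathrm ik_j\omega_j}$ in this function. So if $F$ vanishes whenever $M>na$, we can compute $\Lambda F$ by setting the blocks $j>n$ to zero and omitting them from the definition. In particular $\Lambda 1\{M\le a\}=1$. Since $k_2\ge1$, we also have $\Lambda1=0$ and $\Lambda1\{M\le na\}=0$ for $n\ge2$. On $\mathcal V$ we have $M=(J+1)a-a\sum_{n=1}^J1\{M\le na\}$, and therefore
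$$\Lambda M=-a.\tag{7}$$

We say that $F$ is an *$(n,\beta)$-piece* if it vanishes whenever $M>na$, and there are a scale $X\ge na$ and a function $\xi$ of the outcome with the following property. For every $\mathbf v\in\mathcal V$ with $M\le na$, under independent seeds uniform on $(0,X]$, the mean of $\xi$ is $F(\mathbf v)$ and its second moment is at most $\beta^2$. Put
$$N_j(p)=\pi_j^{-1}\inf_{t\ge0}e^{-k_jt}(1+p\sinh^2t)^{m_j/2},\qquad \mathcal N_n=\prod_{j=2}^{\min\{n,J+1\}}N_j(j/n).$$

**LEMMA 5.1.** *Every $(n,\beta)$-piece satisfies $|\Lambda F|\le\beta\,\mathcal N_n$.*

PROOF. Omit the blocks $j>n$. For complex $\omega_j$ let $z_j=\sin^2(\omega_j/2)$, so that $|z_j|+|1-z_j|=\cosh(\operatorname{Im}\omega_j)$. Draw seeds uniformly from $(0,X]$, and make each entry of block $j$ nonzero with the real probability
$$x_j=\frac{|z_j|}{|z_j|+|1-z_j|}.$$
For an entry $i$ of block $j$, set $\ell_i=1$ if $u_i>ja$. Otherwise set $\ell_i=z_j/x_j$ if $v_i=ja$, and $\ell_i=(1-z_j)/(1-x_j)$ if $v_i=0$.

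When $u_i>ja$ the outcome does not depend on $v_i$, and the two complex weights $z_j$ and $1-z_j$ sum to 1. Hence $\tilde F(\boldsymbol\omega)=\mathsf E[\xi\prod_i\ell_i]$. The $\ell_i$ are independent, with
$$\mathsf E|\ell_i|^2=1+(ja/X)\sinh^2(\operatorname{Im}\omega_j).$$
By Cauchy-Schwarz,
$$|\tilde F(\boldsymbol\omega)|\le\beta\prod_j\big(1+(j/n)\sinh^2(\operatorname{Im}\omega_j)\big)^{m_j/2}.$$
Now compute the Fourier coefficient along the lines $\operatorname{Im}\omega_j=-t_j$ and minimize over $t_j\ge0$. □

Roughly, $\ln N_j(p)$ is $d_j(1-\frac1{2p})$, where $d_j=k_j^2/m_j$. A block is thus costly at scales below $2ja$ and helpful above them. Taking $d_j$ proportional to $j$ balances the two effects, and makes $\sum_j d_j$ quadratic in $J$. This is the origin of the square in $r/K^2$. The next lemma, proved in Appendix A, makes the choice precise.

**LEMMA 5.2.** *There are absolute positive integers $D$ and $C_1$ with the following property. For all integers $A\ge1$ and $J\ge2$, one can choose $k_j,m_j$ with $1+\sum_jm_j\le4DAJ^2$ and*
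$$\mathcal N_n\le\begin{cases}e^{C_1A-n}&1\le n\le J,\\[2pt] 2e^{C_1A-J}\big(\frac{J+1}n\big)^{AJ^2/90}&n>J.\end{cases}$$

### 5.2 Proof of Theorem 5.1

Let $g$ have gain $G$ on $[a,b]$, and let $\varepsilon$ be as in Lemma 2.1.

**Removing large seeds.** For $b'\le b$, put $H(\mathbf v)=\mathsf E[g\,1\{U\le b'\}\mid\mathbf v]$. On $[0,b']^r$,
$$M-H(\mathbf v)=\sum_i\mathsf E[g\,1\{u_i=U>b'\}\mid\mathbf v],$$
and the $i$th term does not depend on $v_i$. Let $\mathbf v^I$ be $\mathbf v$ with the entries in $I$ replaced by $b'$. An alternating sum over $I$ cancels every term on the right. Since $\max(\mathbf v^I)=b'$ for $I\ne\emptyset$, we obtain
$$M-b'=\sum_{I\subseteq[r]}(-1)^{|I|}H(\mathbf v^I).\tag{8}$$

**A crude bound.** Take $b'=2a$ and $\mathbf v=(a,\dots,a)$. Then (8) gives
$$\sum_I(-1)^{|I|}\,\mathsf E\big[(g-\max(\mathbf v^I))\,1\{U\le2a\}\mid\mathbf v^I\big]=-a\big(1-(2a)^r\big).$$
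By Cauchy-Schwarz each term has size at most $a2^{r/2}/\sqrt G$. Hence $G\le4\cdot8^r$. This proves the theorem when $r$ or $K$ is below any fixed constant, so we may assume that both are large.

**Parameters.** Let $Q=2^{720D}$ and
$$J=\Big\lfloor\min\Big\{\frac K{2Q},\sqrt{\frac r{4D}}\Big\}\Big\rfloor\ge2,\qquad A=\Big\lfloor\frac r{4DJ^2}\Big\rfloor\ge1,\qquad n^*=Q(J+1).$$
Then $4DAJ^2\le r\le8DAJ^2$ and $A=O(1+r/K^2)$. Take $b'=n^*a\le b$, and use the blocks of Lemma 5.2. Since $Q^{-AJ^2/90}\le2^{-r}$ and $(n^*)^2e^{-J}=O(1)$,
$$\sum_{n\le n^*}n\,\mathcal N_n+2^rn^*\mathcal N_{n^*}=O(e^{C_1A}).\tag{9}$$

**The pieces.** On $\mathcal V$, the right side of (8) is a signed sum of pieces of three kinds. The last two kinds add up to $H(\mathbf v)$.

(i) For $I\ne\emptyset$, the function $H(\mathbf v^I)$ is an $(n^*,n^*a\sqrt\varepsilon)$-piece. Take $X=b'$, and let $\xi$ be $X^r$ times $g$ evaluated on the outcome of $\mathbf v^I$, which is determined by the outcome of $\mathbf v$. By (2), its second moment is at most $X^r\cdot\varepsilon X^{2-r}$.

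(ii) For $n\le J+1$, the function $1\{M=na\}\,\mathsf E[g\,1\{U\le na\}\mid\mathbf v]$ is an $(n,na\sqrt\varepsilon)$-piece. Take $X=na$ and $\xi=X^rg\,1\{\text{some sampled value is }na\}$, and use (2) again.

(iii) For $1\le n<n^*$, divide $(na,(n+1)a]$ into $r$ equal intervals. For each such interval $(y,y']$ and each entry $i$, consider
$$1\{M\le na\}\ \mathsf E\big[g\,1\{u_i=U\in(y,y']\}\mid\mathbf v\big].$$
Take $X=y'$ and
$$\xi=(y')^{r-1}\int_y^{y'}g\,1\{u_i=U\}\,du_i ,$$
where entry $i$ is unsampled and the rest of the outcome is held fixed. By Cauchy-Schwarz, (3), and $y'/y\le1+1/r$, the second moment of $\xi$ is at most
$$(y')^{r-1}\cdot\frac ar\cdot\varepsilon y^{2-r}\le\frac{e\,\varepsilon\,ya}r .$$
So this is an $(n,3na\sqrt{\varepsilon/r})$-piece. There are $r^2$ such pieces for each $n$.

**Conclusion.** Apply $\Lambda$ to (8). By (7), Lemma 5.1 and (9),
$$a=O\big(a\,r^{3/2}\sqrt\varepsilon\,e^{C_1A}\big).$$
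Therefore $1/G+2^{-r}\ge\varepsilon\ge c_2r^{-3}e^{-C_2r/K^2}$ for absolute $c_2,C_2>0$. When $r$ and $K$ exceed suitable constants, $2^{-r}$ is at most half of the right side. The theorem follows. □

## 6. LOWER BOUND: NONNEGATIVE ESTIMATORS

On a fixed interval with $2a\le b$, the gain in Theorem 4.1 grows exponentially with $r$. We show that negative estimates are essential for this when the interval is wide enough.

**THEOREM 6.1.** *Fix $0<a<b\le1/2$ with $4a(1-a)<b^2$. Then $\Gamma_r^+(a,b)=\Theta(r^3)$ as $r\to\infty$, with an upper constant that may depend on $a$ and $b$. If $a\le b^4/10$, then*
$$\limsup_{r\to\infty}\Gamma_r^+(a,b)/r^3\le4(e-1)<7 .$$

PROOF. Theorem 3.1 gives the bound from below. For the other direction, choose $\theta\in(a,1/2)$ with
$$\rho:=\Big(\frac a\theta\Big)^\theta\Big(\frac{1-a}{1-\theta}\Big)^{1-\theta}<b .$$
This is possible because $\rho\to2\sqrt{a(1-a)}$ as $\theta\to1/2$. When $a\le b^4/10$ we can take $\theta=1/4$, for which $\rho^4\le256a/27$.

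Let $g$ be unbiased and nonnegative with gain $G$. Unbiasedness at $\mathbf 0$ forces $g=0$ on almost all empty outcomes. Let $\mathbf e_i$ be the unit vectors. For $i\neq j$, the data $a\mathbf e_i$ and $a\mathbf e_i+a\mathbf e_j$ have the same outcome when $u_i\le a<u_j$. Nonnegativity and unbiasedness at $a\mathbf e_i+a\mathbf e_j$ thus give
$$\mathsf E[g\,1\{u_j>a\}\mid a\mathbf e_i]+\mathsf E[g\,1\{u_i>a\}\mid a\mathbf e_j]\le a .$$
Average over pairs. For some entry, say entry 1, we get $\mathsf E[g(1-\alpha)\mid a\mathbf e_1]\le a/2$, where $\alpha$ is the fraction of $u_2,\dots,u_r$ that are at most $a$. Fix the data $a\mathbf e_1$ and put $\zeta=1\{u_1\le a\}(\alpha-\theta)_+$. Then
$$\mathsf E[g\zeta]\ge a(1/2-\theta).\tag{10}$$

We bound the left side by Cauchy-Schwarz and Lemma 2.1, splitting according to $U$. The event $U\le a$ contributes at most $a\sqrt\varepsilon$. The Chernoff bound gives $\mathrm{PR}[\alpha>\theta]\le\rho^{r-1}$, so the event $U>b$ contributes at most
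$$\big(r\varepsilon b^{2-r}\rho^{r-1}\big)^{1/2}=o(\sqrt\varepsilon).$$

Divide $(a,b]$ into $O(r)$ intervals $(y,y']$ with $y'=\min\{(1+1/r)y,b\}$. If $u_1=U>a$ then $\zeta=0$. For $i\ne1$, the event $u_i=U\in(y,y']$ has probability at most $(e-1)y^r/r$. Given this event and $U$, the other seeds are independent and uniform on $(0,U]$. So, with $p=a/y$, the fraction $\alpha$ has mean $p+O(1/r)$ and variance $O(1/r)$. The conditional mean of $\zeta^2$ is therefore $p(p-\theta)_+^2+o(1)$, uniformly in $y$. By (3), the event contributes at most
$$y\sqrt{(e-1)\varepsilon/r}\,\big(\sqrt p\,(p-\theta)_++o(1)\big).$$

Sum over $i$ and over the intervals. Since $y=r(y'-y)$ on all but the last interval, this is a Riemann sum, and
$$\int_a^b\sqrt{a/y}\,(a/y-\theta)_+\,dy\le a\int_\theta^1(p-\theta)p^{-3/2}dp=2a(1-\sqrt\theta)^2 .$$
Together with (10), this gives
$$1/2-\theta\le r^{3/2}\sqrt{(e-1)\varepsilon}\,\big(2(1-\sqrt\theta)^2+o(1)\big),$$
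where the $o(1)$ term does not depend on $g$. As $\varepsilon=1/G+o(r^{-3})$,
$$\limsup_{r\to\infty}\frac{\Gamma_r^+(a,b)}{r^3}\le(e-1)\Big(\frac{2(1-\sqrt\theta)^2}{1/2-\theta}\Big)^2 .$$
At $\theta=1/4$ the right side is $4(e-1)$. □

## 7. THE L ESTIMATOR

The estimator $\widehat{\max}^{(L)}$ of [4, Section 5.2] is specified as an unbiased function of the *determining vector* $\phi$ of the outcome. This vector is $\mathbf 0$ for an empty outcome. Otherwise, with $m$ the largest sampled value,
$$\phi_i=\min\{m,\max\{u_i,v_i\}\}.$$
Bounded variance in [4] means finite variance on every data vector. The specification alone rules this out.

**THEOREM 7.1.** *Let $r\ge3$ and $0<M<1$. Every unbiased estimator of the maximum that depends only on $\phi$ has infinite variance on $(M,0,\dots,0)$.*

PROOF. Let $g(\phi)$ be such an estimator, so that $g(\mathbf 0)=0$. We use data that vanishes beyond entry 3 and list only its first three entries. For $0\le s,t<M$, let $\Phi(s,t)$ and $\Psi(s,t)$ be the means of $g$ on $(M,s,t)$ conditioned on entry 1 being sampled and not sampled, respectively. Then
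$$M=M\,\Phi(s,t)+(1-M)\Psi(s,t).\tag{11}$$

We first compute $\Psi$. Note that $\phi_i=m$ whenever $v_i\ge m$. For $0\le t\le s$ with $s>0$, let $\mu(s,t)$ be the mean of
$$g\big(s,\ s,\ \min\{s,\max\{u_3,t\}\},\ \min\{s,u_4\},\dots,\min\{s,u_r\}\big).$$
Unbiasedness on $(t,t,t)$ gives $t=(1-(1-t)^3)\mu(t,t)$. Thus $B(t):=t\mu(t,t)$ equals $t/(3-3t+t^2)$, and we set $B(0)=0$. For $0\le t<s$, unbiasedness on $(s,s,t)$ gives
$$s=(1-(1-s)^2)\mu(s,t)+(1-s)^2B(t).$$
Therefore
$$\Psi(s,t)=s\mu(s,t)+(1-s)B(t)=\frac{s+(1-s)B(t)}{2-s}.$$
The same argument with entries 2 and 3 exchanged gives $\Psi(0,t)=t/(2-t)$, and $\Psi(0,0)=0$.

Write $\nabla F=F(s,t)-F(s,0)-F(0,t)+F(0,0)$. For $0<t<s$ we obtain $\nabla\Psi=-t/3+O(st)$. By (11),
$$\nabla\Phi=\frac{1-M}M\big(t/3+O(st)\big).\tag{12}$$

Now let $\psi(x,y)$ be the mean of $g$ on $(M,0,0)$ given $u_1\le M$, $u_2=x$ and $u_3=y$. Suppose the variance on $(M,0,0)$ is finite. Then $\psi$ is square integrable. By the form of $\phi$, we have $\Phi(s,t)=\mathsf E\,\psi(\max\{u_2,s\},\max\{u_3,t\})$, and so
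$$\nabla\Phi=\int_0^s\!\!\int_0^t\big(\psi(s,t)-\psi(s,y)-\psi(x,t)+\psi(x,y)\big)\,dy\,dx .$$
Average over $s\in(2\delta,3\delta)$ and $t\in(\delta,2\delta)$. As $\delta\to0$, the average has absolute value at most
$$12\int_{[0,3\delta]^2}|\psi|\ \le\ 36\,\delta\Big(\int_{[0,3\delta]^2}\psi^2\Big)^{1/2}=o(\delta).$$
This contradicts (12). □

## 8. APPLICATION TO SUM AGGREGATES

Suppose seeds are independent across keys, and we estimate a max-dominance norm by applying one estimator to each selected key and summing. Variances add, and a selection may consist of a single key. Hence $\Gamma_r(a,b)$ is exactly the best variance reduction that such sum estimators can guarantee over all selections of keys with maxima in $[a,b]$. Both of our estimators vanish on empty outcomes, so only sampled keys need to be processed.

We can also express the guarantee in terms of sample size. Dividing the threshold by $\kappa\ge1$ multiplies the expected sample size by at most $\kappa$, and divides the HT variance by at least $\kappa^r$. For $2a\le b\le1/2$, Theorem 5.1 shows that HT matches the best uniform guarantee with
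$$\kappa=\exp\Big(O\Big(\frac{\log r}r+\frac{a^2}{b^2}\Big)\Big).$$
When $b/a\ge\sqrt r$, this is a fraction $O(\log r/r)$ of additional samples. The statement concerns uniform guarantees, and savings on particular data can be larger.

## Related work

The model and the weighted L estimator are from Cohen and Kaplan [4], who build on the inverse-probability estimators of Cohen, Kaplan and Sen [6]. Later work developed competitive estimators for coordinated samples, where there is a single seed [5, 7], and distance estimators for two independent samples [3]. We know of no earlier bounds on the growth of the optimal gain with the number of independent weighted samples. Aronow and Lopatto [1] obtain exact minimax results for unbiased estimation of a bounded population total, under designs that do not depend on the values.

Several of our tools come from lossy population recovery, where all entries are erased with one common probability. The product $\prod(1-s_l/p_l)$ in Section 3 is the standard unbiased estimator there, and its boundedness for sampling rates of at least $1/2$ was noted by Dvir et al. [9]. Moitra and Saks [11], Polyanskiy, Suresh and Wu [12], and De, O'Donnell and Servedio [8] use complex analysis to study lower rates. The half-plane geometry in Section 4 and the tradeoff for a single block in Section 5 are close to the three-lines analysis of [12]. Our setting adds rates that depend on the values, exact unbiasedness, and a variance constraint at every scale. The martingale (4) is due to Azéma and Yor [2], and our use of an exponential weight to suppress part of a boundary follows Carleman's classical interpolation formula.

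## Conclusion

For independent PPS samples with known seeds and a common threshold, and for $2a\le b\le1/2$, we determined the optimal gain up to constant factors in front and in the exponent. The constants remain open. So does the optimal nonnegative gain on intervals that are narrower than those covered by Theorem 6.1. Theorem 7.1 settles the bounded-variance part of the conjecture on $\widehat{\max}^{(L)}$, but does not decide whether that estimator is monotone or nonnegative.

## REFERENCES

[1] P. M. Aronow and P. Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572, 2026.

[2] J. Azéma and M. Yor. Une solution simple au problème de Skorokhod. In *Séminaire de Probabilités XIII*, 1979.

[3] E. Cohen. Distance queries from sampled data: Accurate and efficient. In *KDD*, 2014. arXiv:1203.4903.

[4] E. Cohen and H. Kaplan. Get the most out of your sample: Optimal unbiased estimators using partial information. In *PODS*, 2011. Full version: arXiv:1109.1325.

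[5] E. Cohen and H. Kaplan. What you can do with coordinated samples. In *RANDOM*, 2013. arXiv:1206.5637.

[6] E. Cohen, H. Kaplan, and S. Sen. Coordinated weighted sampling for estimating aggregates over multiple weight assignments. *PVLDB*, 2, 2009. arXiv:0906.4560.

[7] E. Cohen. Estimation for monotone sampling: Competitiveness and customization. In *PODC*, 2014. arXiv:1212.0243.

[8] A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.

[9] Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff. Restriction access. In *ITCS*, 2012.

[10] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.*, 47:663–685, 1952.

[11] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.

[12] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017. arXiv:1702.05574.

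# APPENDIX

## A. PROOF OF LEMMA 5.2

**One block.** Drop the index $j$, and put $\theta=k/m\le1$ and $d=k^2/m$. We claim that for $0<p\le1$,
$$\ln N(p)\le\ln(2m+1)+d\Big(1-\frac1{2p}\Big)+2d\,\theta^{1/2}p^{-3/2}.\tag{13}$$
The entropy bound for binomial coefficients, together with
$$(1+\theta)\ln(1+\theta)+(1-\theta)\ln(1-\theta)\le\theta^2+\theta^4,$$
gives $\ln(1/\pi)\le\ln(2m+1)+d+d\theta^2$.

If $\theta\le p$, take $t=\theta/p$ and use $\sinh^2t\le t^2(1+t^2)$ on $[0,1]$. Otherwise take $t=0$. In both cases
$$-kt+\frac m2\ln(1+p\sinh^2t)\le-\frac d{2p}+\frac d{2p}\Big(\frac\theta p\Big)^{1/2}.$$
Adding the two bounds proves (13).

**Blocks $2,\dots,J$.** Let $D=360^4$ and
$$w_j=2+j^{-1/8}-(j/J)^{1/4},\qquad m_j=3A\min\{j^2,DJ\},\qquad k_j=\big\lfloor\sqrt{Ajw_jm_j}\big\rfloor .$$
Since $1\le w_j\le3$ and $m_j\ge3Aj$, we have $1\le k_j\le m_j$ and
$$Ajw_j-2\le d_j\le Ajw_j,\qquad\theta_j^{1/2}\le j^{-1/4}+\Big(\frac j{DJ}\Big)^{1/4}.$$

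Fix $2\le n\le J$, and sum (13) over $2\le j\le n$ with $p=j/n$. The logarithmic terms total at most $n\ln(7An^2)=O(An^{7/4})$.

In the middle terms, replacing $d_j$ by $Ajw_j$ changes the sum by $O(n\ln n)$ and leaves $\frac A2\sum_jw_j(2j-n)$. For $s\in\{-\frac18,0,\frac14\}$, comparison with integrals gives
$$\sum_{j=2}^nj^s(2j-n)=\frac{s\,n^{2+s}}{(1+s)(2+s)}+O\big(n^{1+\max\{s,0\}}\big).$$
So the middle terms total
$$-\tfrac4{105}An^{15/8}-\tfrac2{45}An^{9/4}J^{-1/4}+O(An^{7/4}).$$

The last terms total at most
$$6An^{3/2}\sum_{j\le n}\big(j^{-3/4}+j^{-1/4}(DJ)^{-1/4}\big)\le24An^{7/4}+\tfrac1{45}An^{9/4}J^{-1/4}.$$

Since $n^{15/8}$ dominates both $n^{7/4}$ and $n$, and $A\ge1$, there is an absolute integer $C_1\ge2$ with
$$\ln\mathcal N_n\le C_1A-n-\tfrac1{45}An^{9/4}J^{-1/4}.\tag{14}$$
This also holds for $n=1$, where $\mathcal N_1=1$. It gives the first case of the lemma.

**Block $J+1$.** Take $k_{J+1}=m_{J+1}=m:=\lceil AJ^2/45\rceil$. Then $\pi_{J+1}=4^{-m}$, and letting $t\to\infty$ gives
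$$N_{J+1}(p)\le2^mp^{m/2}\le2e^{AJ^2/45}\,p^{AJ^2/90}.$$
Each $N_j$ is nondecreasing, so for $n>J$ we have $\mathcal N_n\le\mathcal N_J\,N_{J+1}\big(\frac{J+1}n\big)$. Applying (14) at $n=J$ gives the second case.

Finally, $1+\sum_jm_j\le1+3DAJ^2+m\le4DAJ^2$. □
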